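\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf On feedback passivation under sampling:\\ a direct proof and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Mattioni, Moreschini, Monaco and Normand-Cyrot on digital passivation of dynamics whose passive output vanishes at most at the equilibrium. Passivity and solvability of the damping equality hold wherever the storage function is matched. For a storage vanishing at the equilibrium, asymptotic stability holds over the whole range of sampling periods in which the matching feedback exists around it as a bounded, smooth and locally unique solution. Such a range is shown to exist for scalar dynamics and for outputs with nonsingular Hessian. A planar $C^\infty$ example shows that the stability claim is false when this existence proviso is dropped.
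\end{abstract}

\begin{keywords}
Sampled-data control, Passivity, Stability of nonlinear systems.
\end{keywords}

\section{Introduction}

Passivity-based control stabilizes a nonlinear system in two stages: a first feedback makes it passive with a chosen storage function, and a second one injects damping through the passive output \cite{BIW,Ortega}. Both stages need to be redesigned when the input is held constant between sampling instants.

Two tools have been developed for this purpose. Average passivity \cite{MN} supplies a discrete-time output that depends on the input. Input-Lyapunov matching \cite{MNT,TMN} selects the constant input so that the storage takes, at the next sample, the value it would have taken in continuous time; see \cite{NG} for a related redesign. Mattioni, Moreschini, Monaco and Normand-Cyrot combined them in \cite[Theorem 3.1]{MMMN}, and later studied digital energy balancing in \cite{EB}. Their theorem states that, for small sampling periods, the matching feedback is passifying and an implicitly defined damping term makes it asymptotically stabilizing. Its proof, the only one we know of, imports the matching feedback from \cite{TMN} as a series in the sampling period. It then solves the damping equality by the implicit function theorem, and refers to \cite{MN} for the passage from continuous-time detectability to convergence.

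Here we work with one scalar function, the storage at the next sample. The damping equality is solvable because this function is nonnegative. Convergence follows from a telescoping sum and one differential identity. No Lie series, invariance principle or detectability theory is needed. Every gain and every solution of the damping equality are covered, and damping puts no further bound on the sampling period.

One qualification is unavoidable. \emph{Read literally, for $C^\infty$ data, the stability claim of \cite{MMMN} is false.} The reason is that the smooth, unique matching feedback which it presupposes need not exist on a whole neighbourhood of the equilibrium. We prove the claim whenever that feedback exists, and we prove existence when the state is scalar or the output has a nonsingular Hessian. For a positive definite storage, the passivity claim is proved on every bounded set with no such condition.

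The one-line passivity computation below is that of \cite{MMMN}, and the construction of the matching feedback away from the equilibrium is the usual implicit function argument behind \cite{MNT,TMN}. The damping equality is a scalar Itoh--Abe step. Our intermediate value and summation arguments for it follow those used in optimization by Riis, Ehrhardt, Quispel and Sch\"onlieb \cite[Lemmas 3.1 and 3.3]{REQS}. No result of these papers is assumed.

Section \ref{sec:recalls} fixes the setting and the claims to be proved, and Section \ref{sec:main} contains the proof. Section \ref{sec:near} solves the matching equality near the equilibrium. The counterexample occupies Section \ref{sec:ex}, and Section \ref{sec:conc} concludes.
\smallskip

\emph{Notations.} As in \cite{MMMN}, all data are smooth ($C^\infty$) and all vector fields are complete. The Lie derivative $\Lie_f$, the gradient $\nabla$ and the Hessian $\nabla^2$ act on the state variable only. A nonnegative function is proper if its sublevel sets are compact.

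\section{Recalls and Problem Statement}\label{sec:recalls}

\subsection{Feedback passivation in continuous time}

Let $x_\star$ be the equilibrium to be stabilized for
\begin{align}\label{dyn}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R .
\end{align}

\begin{assumption}\label{As}
There are smooth functions $\gamma:\R^n\to\R$ and $S:\R^n\to\R_{\geq0}$ such that, with $f_d=f+g\gamma$ and $h=\Lie_gS$, one has $\Lie_{f_d}S\leq0$ everywhere and $h(x)\neq0$ for $x\neq x_\star$.
\end{assumption}
\smallskip

The inequality expresses passivity of $\dot x=f_d(x)+g(x)v$ with output $h$. These are exactly the hypotheses of \cite[Theorem 3.1]{MMMN}, where $S$ and $h$ are written $S_d$ and $h_d$. Any zero of $S$ is a minimum and therefore a zero of $h$, so
\begin{align}\label{pos}
S(x)>0\quad\text{for } x\neq x_\star .
\end{align}
Thus $S$ is positive definite precisely when $S(x_\star)=0$. Zero-state detectability, which \cite{MMMN} also requires, is automatic because $h$ vanishes at most at $x_\star$.

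\subsection{Sampled-data passivity and problem statement}

Let $\phi^t_u$ be the flow of $f+ug$ for constant $u$, and $\psi^t$ the flow of $f_d$. With sampling period $\delta>0$, the sampled dynamics is $x_{k+1}=\phi^\delta_{u_k}(x_k)$. Put
\begin{align*}
W(\delta,x,u)=S(\phi^\delta_u(x)),\qquad C(\delta,x)=S(\psi^\delta(x)).
\end{align*}
Then $W\geq0$ and $C\leq S$. The \emph{matching equality} is
\begin{align}\label{match}
W(\delta,x,u)=C(\delta,x).
\end{align}
Given a solution $\gamma^\delta(x)$, apply $u=\gamma^\delta(x)+v$ and call $z_v$ the next state. The output $h^\delta$ of \cite{MMMN} is the product of $(z_v-z_0)/v$ with a discrete gradient $\bar\nabla S|_{z_0}^{z_v}$, extended by continuity to $v=0$. By definition $(z_v-z_0)^\top\bar\nabla S|_{z_0}^{z_v}=S(z_v)-S(z_0)$, so this output is
\begin{align}\label{out}
h^\delta(x,v)=\int_0^1\partial_uW(\delta,x,\gamma^\delta(x)+sv)\dd s .
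\end{align}

The theorem of \cite{MMMN} asserts that, under Assumption \ref{As}, the following hold for all $\delta$ in some interval $]0,T^\star[$.

\smallskip
\emph{Claim 1.} The feedback $u=\gamma^\delta(x)+v$ is passifying:
\begin{align}\label{pass}
S(x_{k+1})-S(x_k)\leq v_kh^\delta(x_k,v_k).
\end{align}

\emph{Claim 2.} If $S(x_\star)=0$ and $\kappa>0$, then $x_\star$ is asymptotically stable when $v$ solves the \emph{damping equality}
\begin{align}\label{damp}
\delta v+\kappa h^\delta(x,v)=0 .
\end{align}

There, $\gamma^\delta$ stands for the unique solution of \eqref{match} that branches smoothly from $\gamma$. To make this precise, note that $E=(W-C)/\delta$ extends smoothly to $\delta=0$, with
\begin{align}\label{E0}
E(0,x,u)=(u-\gamma(x))h(x).
\end{align}

\begin{definition}\label{def}
Let $U\subset\R^n$ be open and $0<T^\star\leq\infty$. A \emph{matching feedback} on $U$ is a locally bounded solution $u=\gamma^\delta(x)$ of $E=0$, defined for $(\delta,x)\in[0,T^\star[\,\times U$, which for $x\neq x_\star$ is smooth in $(\delta,x)$ and locally unique. The latter means that each point of its graph with $x\neq x_\star$ has a neighbourhood in which $E$ vanishes only on the graph.
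\end{definition}

\section{Digital passivation and stabilization}\label{sec:main}

Away from the equilibrium a matching feedback always exists.

\begin{proposition}\label{prop}
Let Assumption \ref{As} hold and let $U$ be a bounded open set on whose closure $h\neq0$. Then there is a matching feedback on $U$ for some $T^\star>0$.
\end{proposition}

\begin{proof}
By \eqref{E0}, uniformly for $x\in U$ and $|u-\gamma(x)|\leq1$,
\begin{align}\label{est}
E/h=u-\gamma(x)+O(\delta),\qquad \partial_uE/h=1+O(\delta).
\end{align}
So for small $\delta$ there is exactly one zero with $|u-\gamma(x)|\leq 1$. It is interior and simple, hence smooth by the implicit function theorem.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{th:main}
Let Assumption \ref{As} hold and let $\delta,\kappa>0$.

(i) At every state where $\gamma^\delta(x)$ solves \eqref{match}, inequality \eqref{pass} holds for all $v$, and \eqref{damp} has a solution.

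(ii) Suppose that $S(x_\star)=0$, that $\gamma^\delta$ is a matching feedback on a neighbourhood $U$ of $x_\star$, and that $\delta<T^\star$. Then every choice of solutions of \eqref{damp} makes $x_\star$ asymptotically stable, globally so if $U=\R^n$ and $S$ is proper.
\end{theorem}

\begin{proof}
(i) By \eqref{match} and \eqref{out},
\begin{align}\label{bal}
vh^\delta(x,v)=W(\delta,x,\gamma^\delta(x)+v)-C(\delta,x).
\end{align}
Since $C\leq S$, this gives \eqref{pass}. Since $W\geq0$, it also gives
\begin{align*}
v\big(\delta v+\kappa h^\delta(x,v)\big)\geq\delta v^2-\kappa S(x).
\end{align*}
The left side of \eqref{damp} therefore has the sign of $v$ for large $|v|$, so it has a zero. Every zero satisfies $v^2\leq\kappa S(x)/\delta$.

(ii) In closed loop, \eqref{damp} and \eqref{bal} yield
\begin{align}\label{dec}
S(x_k)-S(x_{k+1})=\big[S(x_k)-C(\delta,x_k)\big]+\tfrac{\delta}{\kappa}v_k^2 ,
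\end{align}
and both terms on the right are nonnegative.

Let $B\subset U$ be any closed ball centred at $x_\star$. The control is bounded on $B$, so one step maps $B$ into a larger closed ball $B'$. By \eqref{pos}, the minimum $\rho$ of $S$ on $B'\setminus\operatorname{int}B$ is positive. By \eqref{dec}, the neighbourhood $\{x\in B:S(x)<\rho\}$ of $x_\star$ is invariant. This proves stability.

Trajectories starting in that neighbourhood stay in a compact subset of $U$, as do all trajectories in the global case. It remains to exclude a limit point $\bar x\in U\setminus\{x_\star\}$. Both terms in \eqref{dec} are summable, so they tend to zero, and so does $h^\delta(x_k,v_k)=-\delta v_k/\kappa$. Hence
\begin{align}\label{lim}
C(\delta,\bar x)=S(\bar x),\qquad h^\delta(\bar x,0)=0 .
\end{align}

Consider the smooth function $H(t,x,v)=h^t(x,v)/t$, which equals $h(x)$ at $t=0$. By \eqref{bal}, local uniqueness and compactness of $[0,\delta]$, it has no zero with
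\begin{align*}
0\leq t<\delta+\epsilon,\qquad \|x-\bar x\|<\epsilon,\qquad 0<|v|<\epsilon,
\end{align*}
for some $\epsilon>0$. Both halves of this set are connected and reach $t=0$, so $H$ has the sign of $h(\bar x)$ on it. The zero of $H$ at $(\delta,\bar x,0)$ is thus a local extremum. Now $W-C=tvH$ with $v=u-\gamma^t(x)$, so all first and second derivatives of $W-C$ vanish at $(\delta,\bar x,\gamma^\delta(\bar x))$.

The flow property gives $\partial_tW=\Lie_{f+ug}W$ and $\partial_tC=\Lie_{f_d}C$, whence
\begin{align*}
(\partial_t-\Lie_{f+ug})(W-C)=(u-\gamma(x))\,\Lie_gC .
\end{align*}
Differentiating in $u$, we find $\Lie_gC(\delta,\bar x)=0$. But $S-C(\delta,\cdot)$ is nonnegative and vanishes at $\bar x$, so its gradient vanishes there and $\Lie_gC(\delta,\bar x)=h(\bar x)\neq0$. This is a contradiction.
\end{proof}
\smallskip

\begin{remark}
The second equality in \eqref{lim} says that $\gamma^\delta(\bar x)$ is a multiple root of \eqref{match}. The matching feedbacks constructed in this paper are simple roots, so for them the proof ends at \eqref{lim}. Its last two paragraphs serve to cover every matching feedback without reducing $T^\star$.
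\end{remark}

\section{The case of states near the equilibrium}\label{sec:near}

Proposition \ref{prop} does not reach $x_\star$ when $h(x_\star)=0$. The next result completes it.

\begin{theorem}\label{th:near}
Let Assumption \ref{As} hold with $S(x_\star)=0$.

(a) If $n=1$, which is necessarily the case when $g(x_\star)\neq0$, there is a matching feedback on $\R$ with $T^\star=\infty$.

(b) If $n\geq2$ and $\nabla^2h(x_\star)$ is nonsingular, there is a matching feedback on each bounded open set for some $T^\star>0$.

(c) In all cases, for each bounded set there is $T^\star>0$ such that \eqref{match} is solvable on it for $\delta<T^\star$. If $S$ is proper, \eqref{match} is solvable for all $x$ and all $\delta>0$.

Hence, by Theorem \ref{th:main}, Claim 1 holds on each bounded set, and Claim 2 holds in cases (a) and (b).
\end{theorem}

\begin{proof}
Take $x_\star=0$. Since $S$ does not increase along $f_d$, \eqref{pos} forces $f_d(0)=0$, and we set $\gamma^\delta(0)=\gamma(0)$. If $n\geq2$, then $h$ has one sign on the connected set $\R^n\setminus\{0\}$. After changing the signs of $g$, $u$ and $\gamma$ if needed, it is positive. Then $S$ does not increase along $-g$ either, so $g(0)=0$ and $f(0)=0$.

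(a) For $x\neq0$, the curve $z(t)=\psi^t(x)$ stays in an open half-line on which $S'\neq0$ and $g$ has one sign, say $g>0$. Let $u_-$ and $u_+$ be the minimum and maximum of $\gamma(z(t))$ on $[0,\delta]$. Then $(f+u_-g)(z)\leq\dot z\leq(f+u_+g)(z)$, and comparison of scalar differential equations \cite[Lemma 3.4]{Khalil} gives $\phi^\delta_{u_-}(x)\leq z(\delta)\leq\phi^\delta_{u_+}(x)$. So some $u\in[u_-,u_+]$ solves $\phi^\delta_u(x)=z(\delta)$, and hence \eqref{match}.

For any solution of $\phi^\delta_u(x)=z(\delta)$, the monotone curve $y(t)=\phi^t_u(x)$ stays in the half-line up to time $\delta$. Therefore
\begin{align*}
\partial_u\phi^\delta_u(x)=\int_0^\delta e^{\int_t^\delta(f'+ug')(y(s))\dd s}g(y(t))\dd t>0 .
\end{align*}
That solution is thus unique, smooth for $\delta>0$, and a simple root of \eqref{match}. As it lies in $[u_-,u_+]$, it is locally bounded and agrees locally, for small $\delta$, with the one in Proposition \ref{prop}.

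(b) The origin is a nondegenerate minimum of $h$ and its only zero, so $\|x\|^2/h(x)$ is bounded on bounded sets. All the flows fix the origin, where $S$ and $\nabla S$ vanish. Hence $E$ and $\nabla E$ vanish at $x=0$ for all $\delta$ and $u$. By Taylor's formula, $E-(u-\gamma)h$ and its $u$-derivative are $O(\delta\|x\|^2)$ on bounded sets. So \eqref{est} holds uniformly for bounded $x\neq0$, and the proof of Proposition \ref{prop} applies.

(c) By (a) we may take $n\geq2$. Let $B$ be a closed ball centred at $0$ and $\rho=\min_{\partial B}S$. Fix any $\delta>0$ and any $x\in B$ with $0<S(x)<\rho$, and put $c=C(\delta,x)\in\,]0,S(x)]$. The set $D=\{y\in B:S(y)<c\}$ is open, and $S=c$ on $\partial D$.

On the compact set $B\setminus D$, which contains $x$, the function $h$ has a positive minimum, and $\dot S=\Lie_fS+uh$. For large positive $u$ we have $\dot S>0$ there, so the trajectory from $x$ never enters $D$. For large negative $u$ we have $\dot S<-\rho/\delta$ there, so it cannot reach $\partial B$, enters $D$ before time $\delta$, and stays in $D$. The curve $u\mapsto\phi^\delta_u(x)$ therefore meets $\partial D$, which solves \eqref{match}.

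This covers a neighbourhood of $0$ for all $\delta$, and Proposition \ref{prop} covers the rest of a bounded set. If $S$ is proper, $\rho$ tends to infinity with the radius of $B$, and every $x$ is covered.
\end{proof}
\smallskip

\begin{remark}
If $S$ is proper and $S(x_\star)=0$, practical convergence needs neither (a) nor (b). Given $0<\epsilon<\rho$, take $\gamma^\delta$ and $T^\star$ from Proposition \ref{prop} on $U=\{\epsilon<S<\rho\}$, and any solution from (c) elsewhere. For $\delta<T^\star$, the argument from \eqref{dec} onwards excludes limit points in $U$. So $S(x_0)<\rho$ implies $\lim_kS(x_k)\leq\epsilon$.
\end{remark}

\begin{remark}
Assumption \ref{As} alone does not give a single $T^\star$ for all of $\R^n$. Take $\dot x=(u,\,u-x_1x_3,\,0)^\top$, $\gamma=x_1x_3$ and $S=e^{x_2}$. Then \eqref{match} reads $u(1-\delta x_3/2)=x_1x_3$, which has no solution at $x=(1,0,2/\delta)^\top$. Also, when $S(x_\star)>0$ we claim solvability only as in Proposition \ref{prop}. In that case $S$ is not positive definite, whereas \cite[Definition 2.2]{MMMN} requires this of a storage function.
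\end{remark}

\section{A planar rotation as a counterexample}\label{sec:ex}

We now show that Claim 2 fails under Assumption \ref{As} alone, however the solutions of \eqref{match} and \eqref{damp} are chosen. The preceding proofs do not depend on this section.

\begin{proposition}\label{prop:ex}
There is a planar $C^\infty$ system satisfying Assumption \ref{As}, with $x_\star=0$ and $S=\frac12\|x\|^2$, which has the following property. For every $\kappa>0$ and every $\delta=2\pi/N$, $N=1,2,\dots$, the sampled closed loop has nonzero periodic orbits arbitrarily close to $0$, along which \eqref{match} and \eqref{damp} each have exactly one real solution.
\end{proposition}

\begin{proof}
Let $J$ be the rotation by $\pi/2$ and consider
\begin{align*}
\dot x=(1+u)Jx+a(x)(u-\gamma(x))x,
\end{align*}
where $a$ and $\gamma$ are smooth and bounded, and $a>0$ off the origin. The vector fields are complete, $\Lie_{f_d}S=0$ and $h=a\|x\|^2$. So Assumption \ref{As} holds and $C=S$. In polar coordinates,
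\begin{align*}
\dot\theta=1+u,\qquad \dot r=ra(u-\gamma).
\end{align*}

\emph{Angular profiles.} Fix $\delta=2\pi/N$. Take a smooth $\delta$-periodic function $b$ with $|b|\leq1$, equal to $1$ on $[-\delta/4,\delta/4]$ and to $-1$ near $\delta/2$. Given $0<\eta\leq1/8$, put $\ell=\eta\delta$. Choose a smooth $\delta$-periodic $\alpha>0$ with
\begin{gather}
\alpha(0)=1/\ell,\quad(\ell-\theta)^2\alpha(\theta)<\ell\ \text{ for } 0<|\theta|\leq\ell,\label{peak}\\
\int_0^\delta\alpha\dd\theta=1,\qquad\int_0^\delta\alpha b\dd\theta=0.\label{mass}
\end{gather}
To do so, first satisfy \eqref{peak} with a narrow peak over a small positive constant, so that the two integrals are $\mu\leq1/2$ and $\nu\in[-\mu,\mu]$. Then add, periodically, a bump of mass $(1-\mu-\nu)/2$ in $]\ell,\delta/4[$ and a bump of mass $(1-\mu+\nu)/2$ where $b=-1$. Set
\begin{align*}
P(u)=\int_0^\delta\alpha\big((1+u)t\big)\Big(u-\eta b\big((1+u)t\big)\Big)\dd t .
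\end{align*}
For $|u|\leq\eta$, a change of variable and \eqref{mass} give
\begin{align*}
(1+u)P(u)=u-(\eta-u)\int_0^{\delta u}\alpha\dd\theta .
\end{align*}
Thus $P(0)=0$ and $P'(0)=1-\ell\alpha(0)=0$. For $u<\eta$ one has $\int_0^{\delta u}\ell(\ell-\theta)^{-2}\dd\theta=u/(\eta-u)$. By \eqref{peak}, the last term above is therefore smaller than $|u|$ in modulus for $0<|u|\leq\eta$, and $P(u)\neq0$ for those $u$.

\emph{One ring.} Suppose that $\gamma=\eta b(\theta)$ and $a=\varepsilon\alpha(\theta)$ on a ring around the circle $r=r_0$. Let $x$ lie on this circle with $\theta\in\delta\mathbb{Z}$. Take $\varepsilon>0$ so small that, for $|u|\leq1$, the trajectory from $x$ stays in the ring up to time $\delta$ and $2\varepsilon|P(u)|\leq u^2$. Then
\begin{align}\label{Wex}
W(\delta,x,u)=S(x)e^{2\varepsilon P(u)}\quad\text{for }|u|\leq1 .
\end{align}
For $|u|>\eta$, $\dot r$ has the sign of $u$ all along the circle, so the trajectory leaves it and never returns. Hence $u=0$ is the only solution of \eqref{match} at $x$.

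Since $P'(0)=0$, the value $v=0$ solves \eqref{damp}. By \eqref{bal}, any solution satisfies
\begin{align*}
\delta v^2=\kappa\big(S(x)-W(\delta,x,v)\big)\leq\kappa S(x)v^2,
\end{align*}
where we used \eqref{Wex} for $|v|\leq1$ and $W\geq0$ for $|v|>1$. If $\kappa r_0^2/2<\delta$, this forces $v=0$. The applied input is then zero, and the next state is $x$ rotated by $\delta$. The orbit of $x$ is periodic.

\emph{Gluing.} Let $(N_m)_{m\geq1}$ take each positive integer value infinitely often. Let $(\chi_m)_{m\geq0}$ be a smooth, locally finite, radial partition of unity on $\R^2\setminus\{0\}$. We take $\chi_0$ to vanish near the origin and, for $m\geq1$, $\chi_m$ to have compact support and to equal $1$ on a ring around $r=2^{-m}$. With profiles $b_m$, $\alpha_m$ for $N=N_m$, define
\begin{align*}
\gamma=\sum_{m\geq1}\eta_m\chi_mb_m,\qquad a=\chi_0+\sum_{m\geq1}\varepsilon_m\chi_m\alpha_m .
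\end{align*}
Choose $b_m$, $\eta_m$, $\alpha_m$, $\varepsilon_m$ in this order, with $\eta_m$ and $\varepsilon_m$ small enough for the previous steps and for the $m$th terms to have $C^m$ norm at most $2^{-m}$. Then $a$ and $\gamma$ are smooth and bounded on $\R^2$, and $a>0$ off the origin. Given $N$ and $\kappa$, the $m$th ring carries the required orbit for every large $m$ with $N_m=N$.
\end{proof}
\smallskip

By Theorem \ref{th:main}, this system has no matching feedback on any neighbourhood of the origin. The bound $T^\star$ in the existence statement \cite[Proposition 3.1]{MMMN} is therefore not uniform near $x_\star$ in general.

\section{Conclusions and Perspectives}\label{sec:conc}

Once the storage is matched, digital passivity and solvability of the damping equality follow from the two inequalities $C\leq S$ and $W\geq0$. Under Assumption \ref{As} with $S(x_\star)=0$, asymptotic stability follows whenever a matching feedback exists around the equilibrium. This is so for scalar dynamics and for outputs with nonsingular Hessian, while Proposition \ref{prop:ex} shows that some proviso is necessary. That example is not analytic, and we do not know whether Claim 2 holds for all analytic data. It would also be useful to treat outputs that vanish on a hypersurface, as mechanical velocities do, since Assumption \ref{As} excludes them.

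\end{document}
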